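# The Asymptotically Sharp Cost of Each Operator in Common Solution Problems for Monotone and Inverse Strongly Monotone Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine how much work each operator requires when a common zero of maximal monotone, $\lambda_i$-inverse strongly monotone operators $A_0,\dots,A_N$ is sought with residual tolerances $\varepsilon_0,\dots,\varepsilon_N$. Here $N\ge1$, $\lambda_i\ge0$, and some common zero has norm at most $R$. A proximal step for $A_i$ with parameter $c$ is given the length $\lambda_i+c$, and an evaluation is the case $c=0$. In infinite dimension, every deterministic method must spend on $A_i$, in the worst case, a total length of at least $\Lambda_i-\lambda_i$, where

$$\Lambda_i=\frac{R^2}{4\varepsilon_i\left(\lambda_i\varepsilon_i+\min_{j\ne i}\lambda_j\varepsilon_j\right)}.$$

If at most one $\lambda_i$ vanishes, a single method attains all these bounds within a factor $1+o(1)$ as the tolerances tend to zero in arbitrary ratios, with $N$ and the proximal parameters fixed. Its outputs can be made to converge strongly to the solution of minimal norm.

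## 1. Introduction

Throughout, $H$ is a real Hilbert space, and operators are identified with their graphs. For a nonempty closed convex set $K$, we write $P_K$ for the metric projection and $N_K$ for the normal cone.

**Definition 1.1.** Let $\lambda\ge0$. An operator $A\subset H\times H$ is *$\lambda$-inverse strongly monotone* if

$$\langle b-b',x-x'\rangle\ge\lambda\|b-b'\|^2\qquad\forall (x,b),(x',b')\in A. \tag{1.1}$$

The case $\lambda=0$ is monotonicity.

Kim and Buong [1] considered a monotone hemicontinuous mapping $A:K\to H$, together with $\lambda_i$-inverse strongly monotone mappings $A_i:K\to H$, $\lambda_i>0$. They studied the problem of finding $u\in K$ such that

$$0\in A(u)+N_K(u),\qquad A_i(u)=0,\quad i=1,\dots,N. \tag{1.2}$$

It contains the search for a solution of a variational inequality among the fixed points of a nonexpansive mapping [2, 3]. For a solvable problem, their convergence theorems concern the solutions of

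$$0\in A(u_\alpha)+N_K(u_\alpha)+\alpha^\mu\sum_{i=1}^NA_i(u_\alpha)+\alpha u_\alpha,\qquad 0<\mu<1, \tag{1.3}$$

as $\alpha\to0$, and an inertial proximal algorithm built on (1.3). In both cases the strong limit is the solution of minimal norm.

Such theorems do not say how much work a given accuracy requires. Moreover, the unequal weights in (1.3) suggest that accuracy for one operator can be exchanged for accuracy for another. We therefore give each operator its own tolerance and its own budget.

**Definition 1.2.** Fix $N\ge1$, $R>0$, $\lambda_i\ge0$ and $\varepsilon_i>0$, $i=0,\dots,N$. An *instance* is a family of maximal monotone, $\lambda_i$-inverse strongly monotone operators $A_i$ having a common zero of norm at most $R$. A point $x$ is an *$\varepsilon$-solution* if each $A_i(x)$ contains an element of norm at most $\varepsilon_i$.

**Definition 1.3.** A *call* to $A_i$ at a point $\xi$ is either

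- a proximal step $(I+cA_i)^{-1}(\xi)$, $c>0$, which has *length* $\lambda_i+c$; or
- when $\lambda_i>0$, an evaluation $A_i(\xi)$, which has length $\lambda_i$.

A *method* knows $N,R,\lambda_i,\varepsilon_i$. It makes a number of calls that is bounded in advance, and then outputs a point. Each call and the output may be arbitrary functions of the earlier answers. In a *randomized* method these functions are measurable and also depend on a random seed.

For one operator the optimal cost is known.

**Theorem 1.4** (see [4–6]). *Let $T:H\to H$ be nonexpansive, with a fixed point of norm at most $R$. From $n$ evaluations of $T$, Halpern's iteration [7] produces a point $x$ with $\|x-Tx\|\le 2R/(n+1)$. In sufficiently high dimension, no deterministic method guarantees a smaller residual.*

For finite families, Sipoş [8] obtained rates for the individual residuals, and Barros et al. [9] obtained rates for Halpern iterations under error bounds. For the related hierarchical problem, Boţ et al. [10] proved a pair of rates that are traded against each other by a regularization exponent. These results are upper bounds. Calling different operators at different frequencies is the idea of Lan's sliding [11], developed further in [12, 13]. Those works concern a sum of operators or functions, and a small residual for a sum does not imply equally small residuals for its terms.

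We show that the cost of the $i$th operator is

$$\Lambda_i=\frac{R^2}{4\varepsilon_i\ell_i},\qquad\text{where}\quad r_i=\lambda_i\varepsilon_i,\quad \ell_i=r_i+\min_{j\ne i}r_j, \tag{1.4}$$

with $\Lambda_i=\infty$ if $\ell_i=0$. In infinite dimension, the calls of a deterministic method to $A_i$ must have worst-case total length at least $\Lambda_i-\lambda_i$. This holds however the proximal parameters are chosen, and even if the other operators are free of charge. A corresponding bound holds for randomized methods with bounded parameters (Theorem 2.4).

Conversely, for fixed $N$, fixed parameters and small tolerances, one method meets all $N+1$ bounds at once, up to a factor arbitrarily close to $1$, provided that they are finite (Theorems 2.7 and 2.8). Thus the budgets do not compete with each other, and each depends on the rest of the family only through one number. For example, two nonexpansive mappings require asymptotically $R^2/(\varepsilon_0\varepsilon_1)$ evaluations in total, against $2R/\varepsilon_0$ for one mapping. For $N=1$, the weights in (1.3), divided by $\alpha$, turn out to be the optimal lengths (Remark 2.11).

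The main tool is a splitting scheme made of reflections, as in the Peaceman–Rachford method [14], in which every operator has its own frequency and an exact energy identity holds. Its design is inspired by wave digital filters [15]. The averaging of graph points in its analysis is the transportation formula of [16]. The lower bound uses a resisting oracle [17], a shift as in [6], and thresholds against randomization as in [18].

## 2. Main Results

We shall use the iteration

$$x_k=\frac1{k+1}x_0+\frac{k}{k+1}Tx_{k-1},\qquad k\ge1, \tag{2.1}$$

and three known facts.

**Proposition 2.1.** (i) (see [19]) *A monotone operator $B$ is maximal if and only if $I+\sigma B$ is onto for some, equivalently for every, $\sigma>0$. In that case each $\xi$ has a unique representation $\xi=y+\sigma b$ with $(y,b)\in B$, and the mappings $\xi\mapsto y$ and $\xi\mapsto y-\sigma b$ are nonexpansive.*

(ii) (see [20]) *If $A:K\to H$ is monotone and hemicontinuous, then $A+N_K$ is maximal monotone.*

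(iii) (see [21]) *If $T:H\to H$ is nonexpansive and has a fixed point, then (2.1) converges strongly to the fixed point nearest to $x_0$.*

Put

$$B_i=\{(x-\lambda_ib,\,b):(x,b)\in A_i\}. \tag{2.2}$$

By (i), $A_i$ is maximal monotone and $\lambda_i$-inverse strongly monotone exactly when $B_i$ is maximal monotone. The two operators have the same zeros. A call of length $\sigma$ at $\xi$ amounts to obtaining the pair $(y,b)\in B_i$ with $y+\sigma b=\xi$. A point $x$ is an $\varepsilon$-solution exactly when, for every $i$,

$$x=y+\lambda_ib\quad\text{for some }(y,b)\in B_i\text{ with }\|b\|\le\varepsilon_i. \tag{2.3}$$

The next lemma follows from the standard potential argument for (2.1); compare [4, 6, 22]. We include the proof because its last estimate determines our constant.

**Lemma 2.2.** *Let $T$ be nonexpansive, $Tx^*=x^*$ and $\rho=\|x_0-x^*\|$. For $M\ge1$, the point $x=x_{M-1}$ of (2.1) satisfies*

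$$\|x-x^*\|\le\rho,\qquad \|x-Tx\|\le\frac{2\rho}M,\qquad \|x-x^*\|^2-\|Tx-x^*\|^2\le\frac{\rho^2}M. \tag{2.4}$$

*Proof.* The first estimate follows by induction. Translate so that $x_0=0$, and put

$$g_k=\tfrac12(x_k-Tx_k),\qquad U_k=(k+1)\left(k\|g_k\|^2+\langle g_k,x_k\rangle\right).$$

By (2.1), $k(x_k-x_{k-1})=-x_k-2kg_{k-1}$ and $(k+1)(x_k-x_{k-1})=-x_{k-1}-2kg_{k-1}$. Hence

$$U_{k-1}-U_k=k(k+1)\left(\langle g_k-g_{k-1},x_k-x_{k-1}\rangle-\|g_k-g_{k-1}\|^2\right)\ge0,$$

because $T$ is nonexpansive. Thus $U_{M-1}\le U_0=0$. With $g=g_{M-1}$, we obtain

$$0\le\|x-x^*\|^2-\|Tx-x^*\|^2=4\langle g,x-x^*\rangle-4\|g\|^2\le4\rho\|g\|-4M\|g\|^2.$$

Both remaining estimates follow. $\square$

We now construct the operators for the lower bound. Let $u_0,\dots,u_m$ be orthonormal, let $t_1,\dots,t_m,t_*,\delta$ be positive, and let $q\ne0$. For $y\in H$, write $y_k=\langle y,u_k\rangle$, and let $y^\perp$ be the component orthogonal to all the $u_k$. For a pair $(y,a)$, put

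$$\zeta_k^\pm=\frac{y_k\pm t_ka_k}{\sqrt{t_k}},\qquad \phi_0=1+\delta,\qquad\phi_k=(\zeta_k^+-2^{-k}\delta)_+\quad(1\le k\le m).$$

Let $C^m_q$ be the set of pairs satisfying

$$\zeta_k^-=\phi_{k-1}\quad(1\le k\le m),\qquad y_0=q^2a_0+q(1-\phi_m)_+,\qquad y^\perp=t_*a^\perp. \tag{2.5}$$

**Lemma 2.3.** (i) *$C^m_q$ is a Lipschitz continuous monotone mapping on $H$, and it vanishes at*

$$x^*=\sum_{k=1}^m\sqrt{t_k}\,(1+2^{1-k}\delta)u_k.$$

(ii) *Let $(y,a)\in C_q^m$, $1\le k\le m$, $0\le t\le t_k$ and $\xi=y+ta$. If $|\xi_l|\le2^{-l-1}\delta\sqrt{t_l}$ for $k\le l\le m$, then $\phi_l=0$ for $k\le l\le m$.*

*Proof.* (i) The equations determine $a_1,\dots,a_m,a_0,a^\perp$ successively as Lipschitz functions of $y$. Substitution shows that $a=0$ at $y=x^*$.

Let $\Delta$ denote differences between two pairs in $C^m_q$, and put $\psi=(1-\phi_m)_+$. Since $\Delta\phi_0=0$ and $|\Delta\phi_k|\le|\Delta\zeta_k^+|$,

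$$4\sum_{k=1}^m\Delta y_k\Delta a_k=\sum_{k=1}^m\left((\Delta\zeta_k^+)^2-(\Delta\phi_{k-1})^2\right)\ge(\Delta\phi_m)^2\ge(\Delta\psi)^2.$$

Also, $4\Delta y_0\Delta a_0=(2q\Delta a_0+\Delta\psi)^2-(\Delta\psi)^2$ and $\langle\Delta y^\perp,\Delta a^\perp\rangle\ge0$. Adding these relations proves monotonicity.

(ii) We have

$$\frac{2\xi_l}{\sqrt{t_l}}=\Big(1+\frac t{t_l}\Big)\zeta_l^++\Big(1-\frac t{t_l}\Big)\phi_{l-1}.$$

The last term is nonnegative for $l=k$ and, inductively, zero for $l>k$. Hence $\zeta_l^+\le2^{-l}\delta$, that is, $\phi_l=0$. $\square$

**Theorem 2.4.** *Let $\dim H=\infty$, $i\ne j$, $\pi_i>0$ and $\pi_j\ge0$. Charge $\pi_i\sigma$ for a call of length $\sigma$ to $A_i$, charge $\pi_j\sigma$ for such a call to $A_j$, and charge nothing for other calls. Put*

$$W=\frac{R^2(\pi_i/\varepsilon_i+\pi_j/\varepsilon_j)}{4(r_i+r_j)}\in(0,\infty],\qquad \lambda_*=\max\{\pi_i\lambda_i,\pi_j\lambda_j\}.$$

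(i) *If a deterministic method finds an $\varepsilon$-solution of every instance with total charge at most $P<\infty$, then $P+\lambda_*\ge W$.*

(ii) *Suppose that a randomized method makes at most $n$ charged calls, each of charge at most $t_*$, where $t_*>0$ and $t_*\ge\lambda_*$. If it finds an $\varepsilon$-solution of every instance with probability at least a fixed $\beta>0$, then $(n+1)t_*\ge W$.*

*Proof.* By stopping the method when necessary, we may assume that its bounds on charges hold for arbitrary answers. In case (ii), we add idle calls so that exactly $n$ are charged.

Put $P'=P+\lambda_*$ in case (i) and $P'=(n+1)t_*$ in case (ii), and suppose that $P'<W$. Multiplying all charges by a constant, we arrange that $P'<R^2<W$. In particular,

$$\frac{\pi_i}{4\varepsilon_i}+\frac{\pi_j}{4\varepsilon_j}>r_i+r_j. \tag{2.6}$$

Choose $\delta>0$ with $(1+\delta)^2(P'+\delta)\le R^2$, and fix a unit vector $u_0$. In case (i), put $t_*=1$.

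Once $u_1,\dots,u_k$ and $t_1,\dots,t_k$ have been chosen, the *$k$th family* is defined through (2.2) by

$$B_i=\pi_iC^k_{\pi_i/(2\varepsilon_i)},\qquad B_j=\begin{cases}\pi_jC^k_{-\pi_j/(2\varepsilon_j)},&\pi_j>0,\\ N_{\{u_0\}^\perp},&\pi_j=0,\end{cases}$$

with all other operators equal to zero. These operators are maximal monotone. Those that are free of charge do not depend on $k$. A call of charge $t>0$ asks for the pair $(y,a)$ in the relevant $C^k_q$ with $y+ta=\xi$.

We choose $u_k$ and $t_k$ inductively. Simulate the method, answering its $l$th charged call by the $l$th family for $l<k$. Let $\xi^k$ be the point of its $k$th charged call, or its output if there is no such call.

In case (i), choose a unit vector $u_k$ orthogonal to $u_0,\dots,u_{k-1},\xi^1,\dots,\xi^k$. If $\xi^k$ belongs to a call, let $t_k$ be its charge. Otherwise put $m=k$ and $t_m=\lambda_*+\delta$, and stop.

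In case (ii), put $m=n+1$ and $t_k=t_*$. Choose a unit vector $u_k$ orthogonal to its predecessors such that

$$|\langle\xi^l,u_k\rangle|\le2^{-k-1}\delta\sqrt{t_k}\qquad(1\le l\le k) \tag{2.7}$$

fails with probability less than $\beta/m$. This is possible because, along an orthonormal sequence, these inner products tend to zero for each seed, and hence in probability.

Thus (2.7) holds for all $k\le m$, always in case (i) and with probability greater than $1-\beta$ in case (ii). The $m$th family is an instance, since $\|x^*\|^2\le(1+\delta)^2\sum_kt_k\le R^2$. We show that the method fails on it whenever all the inequalities (2.7) hold.

Let $(y,a)\in C^m_q$ be the true answer to the $k$th simulated charged call. Lemma 2.3(ii) gives $\phi_l=0$ for $l\ge k$. Therefore $y_0=q^2a_0+q$, and $y_l=t_la_l$ for $l>k$. In case (i), $\xi^k_l=0$ forces $y_l=a_l=0$ for $l>k$. In case (ii), $t_l=t_*$. In both cases $(y,a)\in C_q^k$, so the true and simulated answers agree by uniqueness. The output on the $m$th family is therefore $x=\xi^m$.

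Suppose that $x$ is an $\varepsilon$-solution. By (2.3), $x=y+\pi_i\lambda_ia$, where $(y,a)\in C^m_q$, $q=\pi_i/(2\varepsilon_i)$ and $\|a\|\le\varepsilon_i/\pi_i$. Lemma 2.3(ii), with $k=m$, gives $\phi_m=0$. Hence

$$\langle x,u_0\rangle=q+(q^2+\pi_i\lambda_i)a_0\ge\frac{\pi_i}{4\varepsilon_i}-r_i.$$

In the same way, $\langle x,u_0\rangle\le r_j-\pi_j/(4\varepsilon_j)$. For $\pi_j=0$, this last bound follows directly from (2.3). The two bounds contradict (2.6). $\square$

*Remark 2.5.* Take $\pi_i=1$, $\pi_j=0$, and $j\ne i$ with $r_j$ least. Then $W=\Lambda_i$. So a deterministic method needs worst-case total length at least $\Lambda_i-\lambda_i$ on $A_i$. A randomized method whose calls to $A_i$ have length at most $\sigma_i$ needs a budget of at least $\Lambda_i/\sigma_i-1$ such calls.

If two of the $\lambda_i$ vanish, no finite total length suffices. In this sense, the restriction to one merely monotone operator in (1.2) is necessary.

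We turn to the method. Assume for the moment that all calls have length $1$. Let $p_0,\dots,p_N$ be positive integers, $\gamma>0$ and $\tau=(1+\gamma)/\gamma$. Let $D_i$ be the closed ball of radius $r_i$ about $0$. A *state* is an element $w=(s;z_0,\dots,z_N;d_0,\dots,d_N)$ of $H^{2N+3}$, with the Hilbert norm

$$\|w\|^2=\|s\|^2+\gamma\sum_i\|z_i\|^2+\tau\sum_i\|d_i\|^2.$$

A *sweep* moves the state during the time interval $[0,1]$. The operator $B_i$ is called at the times $k/p_i$, $k=1,\dots,p_i$, which divide $[0,1]$ into the *cycles* of $i$. Simultaneous calls are made in the order of their indices. Between calls,

$$\dot z_i=2p_i(s-z_i^\circ),\qquad\dot s=-\gamma\sum_i\dot z_i,\qquad\dot d_i=0, \tag{2.8}$$

where $z_i^\circ$ is the value of $z_i$ just after the latest call to $B_i$, or its initial value if there has been none. These linear equations have an explicit solution and involve no unknown operator.

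At a call to $B_i$, two vectors $a,\nu$ are selected, and we put

$$f=\frac{s+\gamma z_i-a}{1+\gamma},\qquad y=f-d_i-\frac a\tau,\qquad v=d_i+\frac{2a-\nu}\tau. \tag{2.9}$$

Only $s,z_i,d_i$ change, and their new values are

$$s^+=2f-s,\qquad z_i^+=2f-z_i,\qquad d_i^+=d_i+\frac{2(a-\nu)}\tau. \tag{2.10}$$

The vectors $a,\nu$ are determined by

$$(y,a)\in B_i,\qquad(v,\nu)\in N_{D_i}. \tag{2.11}$$

Indeed, $y+a=(s+\gamma z_i)/(1+\gamma)-d_i$ is known, so one call gives $a$. Then $v=P_{D_i}(d_i+2a/\tau)$, and (2.9) gives $\nu$.

A *formal sweep* obeys (2.8)–(2.10) with arbitrary $a,\nu$. Formal sweeps form a vector space. Every constant state $(u;u,\dots,u;d_0,\dots,d_N)$ defines one, with $a=\nu=0$, $y=u-d_i$ and $v=d_i$.

We use the following notation.

- $w(t)$ is the state after all calls at times at most $t$, and $\Delta$ now denotes the change over the whole sweep.
- $\bar a_i,\bar y_i,\bar\nu_i,\bar v_i$ are averages over the calls to $B_i$, and $\bar s=\int_0^1s\,dt$.
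- $s_J$ is the mean of $s$ on an interval $J$, and $V_i=\sum_J\int_J\|s-s_J\|^2dt$, where $J$ runs over the cycles of $i$.

**Lemma 2.6.** *Every formal sweep satisfies*

$$\|w(t)\|^2+4\sum_{\text{calls up to }t}\big(\langle a,y\rangle+\langle\nu,v\rangle\big)\le\|w(0)\|^2. \tag{2.12}$$

*For $t=1$, the difference between the two sides is $4\gamma\sum_ip_iV_i$. Moreover,*

$$\begin{gathered}2p_i(\bar a_i-\bar\nu_i)=\tau\Delta d_i,\qquad 2p_i(\bar y_i+\bar v_i-\bar s)=\Delta z_i+\Delta d_i,\\ 2\sum_ip_i\bar a_i=-\Delta s-\gamma\sum_i\Delta z_i.\end{gathered} \tag{2.13}$$

*Proof.* At a call, $\|w\|^2$ changes by

$$-4\langle a,f\rangle+4\langle a-\nu,d_i\rangle+\frac4\tau\|a-\nu\|^2=-4\langle a,y\rangle-4\langle\nu,v\rangle.$$

Between calls,

$$\frac d{dt}\|w\|^2=2\gamma\sum_i\langle\dot z_i,z_i-s\rangle=\gamma\sum_i\Big(\frac d{dt}\|z_i-z_i^\circ\|^2-\frac{\|\dot z_i\|^2}{p_i}\Big).$$

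The variable $z_i$ has no jumps inside its own cycles. So the integral of the $i$th bracket over an initial part of a cycle $J$ equals $\|\int\dot z_i\|^2-p_i^{-1}\int\|\dot z_i\|^2$. This is nonpositive by the Cauchy–Schwarz inequality, and over the whole cycle it equals $-4p_i\int_J\|s-s_J\|^2dt$. The first two assertions follow.

The first identity in (2.13) is the sum of the updates of $d_i$. Just before the call that ends a cycle $J$, we have $z_i=2s_J-z_i^\circ$. Hence

$$z_i^+-z_i^\circ=2(f-s_J),\qquad y+v=f+\tfrac12(d_i^+-d_i).$$

Summation over the cycles gives the second identity. Finally, $s+\gamma\sum_iz_i$ is constant between calls and changes by $-2a$ at a call. This gives the third. $\square$

**Theorem 2.7.** *For every $N\ge1$ and $\omega>0$, there is $h_0=h_0(N,\omega)>0$ with the following property. Suppose that at most one $\lambda_i$ is zero, and that positive lengths $\sigma_i\ge\lambda_i$ satisfy*

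$$h:=\max_i\frac{\sigma_i\varepsilon_i}{R}\le h_0.$$

*Then a deterministic method finds an $\varepsilon$-solution $x$, with $\|x\|\le3R$, for every instance. For each $i$, it makes at most $(1+\omega)\Lambda_i/\sigma_i$ calls to $A_i$, all of length $\sigma_i$.*

*Proof.* Replacing $B_i$ by $\{(y/R,\sigma_ib/R):(y,b)\in B_i\}$, we may assume that $R=\sigma_i=1$. Then $r_i\le\varepsilon_i\le h$ and $\Lambda_i\ge1/(8h^2)$. Relabel so that $r_0$ is least. Then

$$0<\ell_0\le\ell_i\le2r_i\quad(i\ge1),\qquad 2r_0\le\ell_0.$$

Fix $\theta\in(0,1/100]$ with $(1+5\theta)(1+10\sqrt\theta)^2\le1+\omega$. It suffices to reach the tolerances $(1+10\sqrt\theta)\varepsilon_i$ with at most $(1+5\theta)\Lambda_i$ calls to $B_i$. The theorem then follows on replacing each $\varepsilon_i$ by $\varepsilon_i/(1+10\sqrt\theta)$.

Below, the constants in $O(\cdot)$ depend only on $N$ and $\theta$, and $h$ is sufficiently small in terms of these two numbers. Put

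$$\gamma=\frac\theta{N+1},\qquad M=\lceil5\theta^{-3}\rceil,\qquad p_i=\Big\lceil\frac{(1+4\theta)\Lambda_i}M\Big\rceil.$$

In particular, $1/p_i\le4M\varepsilon_i\ell_i=O(h^2)$.

For the sweep starting at $w$, define

$$\Phi w=w(1),\qquad\overline\Phi w=\int_0^1w(t)\,dt,\qquad\Psi=(1-\theta)\Phi+\theta\overline\Phi.$$

Apply (2.12) to the difference of two sweeps. By (2.11) and monotonicity, every mapping $w\mapsto w(t)$ is nonexpansive. Hence so are $\Phi$, $\overline\Phi$ and $\Psi$. If $x^*$ is a common zero with $\|x^*\|\le1$, all these mappings fix

$$w^*=(x^*;x^*,\dots,x^*;0,\dots,0),\qquad\|w^*\|^2\le1+\theta.$$

The method first applies (2.1) to $\Psi$, starting at $w_0=0$, and then performs the sweep from $w=w_{M-1}$. This makes $M$ sweeps in all. The averages below refer to the last one. By Lemma 2.2 and convexity of the squared norm,

$$\|w-\Psi w\|^2\le\frac{4(1+\theta)}{M^2},\qquad \|w-w^*\|^2-\|\Phi w-w^*\|^2\le\frac{1+\theta}{(1-\theta)M}\le\frac{1+3\theta}M. \tag{2.14}$$

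All states of this sweep lie within $\sqrt{1+\theta}$ of $w^*$. Consequently, (2.13) gives

$$\bar a_i-\bar\nu_i=O(\varepsilon_i\ell_i),\qquad\bar y_i+\bar v_i-\bar s=O(\varepsilon_i\ell_i),\qquad\sum_ip_i\bar\nu_i=O(1). \tag{2.15}$$

*Step 1: the mean residuals.* Apply Lemma 2.6 to the last sweep minus the constant sweep $w^*$. At each call to $B_i$, we have $\langle a,y-x^*\rangle\ge0$ and $\langle\nu,v\rangle=r_i\|\nu\|$. Therefore (2.14) yields

$$4\sum_ip_ir_i\|\bar\nu_i\|\le\frac{1+3\theta}M,\qquad V_i=O(h^2). \tag{2.16}$$

By (2.15), $p_i\|\bar\nu_i\|\le\sum_{j\ne i}p_j\|\bar\nu_j\|+O(1)$. Multiply this by $\min_{j\ne i}r_j$ and add $p_ir_i\|\bar\nu_i\|$ to both sides. We obtain

$$4p_i\ell_i\|\bar\nu_i\|\le\frac{1+3\theta}M+O(h)\le\frac{1+4\theta}M.$$

The choice of $p_i$ and (2.15) now give

$$\|\bar\nu_i\|\le\varepsilon_i,\qquad\|\bar a_i\|\le(1+\theta)\varepsilon_i. \tag{2.17}$$

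*Step 2: the error caused by averaging.* Put

$$\eta_i=\frac1{p_i}\sum_{\text{calls to }B_i}\big(\langle a-\bar a_i,y-\bar y_i\rangle+\langle\nu-\bar\nu_i,v-\bar v_i\rangle\big).$$

This is half the mean of $\langle a-a',y-y'\rangle+\langle\nu-\nu',v-v'\rangle$ over all ordered pairs of calls to $B_i$, so $\eta_i\ge0$.

Let $\hat w=(\bar s;\bar s,\dots,\bar s;\bar v_0,\dots,\bar v_N)$. We claim that $\hat w-\overline\Phi w=O(h)$. The first components agree. On a cycle $J$ of $i$ with left endpoint $t_0$,

$$z_i(t)=z_i^\circ+2p_i(t-t_0)(s_J-z_i^\circ)+2p_i\int_{t_0}^t(s-s_J).$$

The sum of the first two terms has mean $s_J$ on $J$. Hence $\|\int_0^1z_i-\bar s\|\le2\sqrt{V_i}=O(h)$. Since $d_i$ is constant on each cycle of $i$, (2.9) and (2.17) give

$$\bar v_i-\int_0^1d_i=\frac{2\bar a_i-\bar\nu_i}\tau=O(h).$$

This proves the claim.

Apply (2.12) to the last sweep minus the constant formal sweep $\hat w$. This gives

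$$4\sum_ip_i\eta_i+4\sum_ip_i\langle\bar a_i,\bar y_i+\bar v_i-\bar s\rangle\le\|w-\hat w\|^2-\|\Phi w-\hat w\|^2.$$

The second sum is $O(h)$ by (2.13) and (2.17). Replacing $\hat w$ by $\overline\Phi w$ changes the right side by $O(h)$. Furthermore, $w-\overline\Phi w=(1-\theta)(\Phi w-\overline\Phi w)+(w-\Psi w)$, so convexity gives

$$\|w-\overline\Phi w\|^2\le(1-\theta)\|\Phi w-\overline\Phi w\|^2+\theta^{-1}\|w-\Psi w\|^2.$$

By (2.14), we conclude that $4\sum_ip_i\eta_i\le5/(\theta M^2)$. Thus

$$\eta_i\le\frac{5\varepsilon_i\ell_i}{\theta M}\le\theta^2\varepsilon_i\ell_i. \tag{2.18}$$

*Step 3: an estimate for points of the graph.* Suppose that $(x-\kappa g,g)\in B_i$, where $\kappa\ge\lambda_i$ and $G:=\|g\|\ge\varepsilon_i$. We show that

$$(\kappa G-r_i)\big(G-(1+\theta)\varepsilon_i\big)\le3G\big(\|x-\bar s\|+\theta^2\ell_i\big). \tag{2.19}$$

Put $v^g=r_ig/G$, so that $(v^g,g)\in N_{D_i}$. Compare $(x-\kappa g,g)$ and $(v^g,g)$ with the pairs (2.11), use monotonicity, and average over the calls. The result is

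$$0\le\langle g-\bar a_i,x-\kappa g-\bar y_i\rangle+\langle g-\bar\nu_i,v^g-\bar v_i\rangle+\eta_i.$$

Replacing $\bar\nu_i$ by $\bar a_i$ causes an error $O(h\varepsilon_i\ell_i)$, because $\|v^g-\bar v_i\|\le2h$. By (2.18),

$$\Big(\kappa-\frac{r_i}G\Big)\langle g-\bar a_i,g\rangle\le\|g-\bar a_i\|\,\|x-\bar y_i-\bar v_i\|+2\theta^2\varepsilon_i\ell_i.$$

The coefficient on the left is nonnegative. By (2.17), $\langle g-\bar a_i,g\rangle\ge G(G-(1+\theta)\varepsilon_i)$ and $\|g-\bar a_i\|\le3G$. By (2.15), $\|\bar y_i+\bar v_i-\bar s\|\le\theta^2\ell_i/3$. These estimates give (2.19).

*Step 4: the output.* The tolerance of $B_0$ is met by a short final computation. Put $L=\ell_0/\varepsilon_0$ and $\kappa=\lambda_0+\theta L$, so that $\theta L\le\kappa\le L$. By Proposition 2.1(i), there is $g$ with $(\bar s-\kappa g,g)\in B_0$. If $\|g\|>(1+\theta)\varepsilon_0$, then $\kappa\|g\|-r_0\ge\theta L\|g\|$, and (2.19) applies with $x=\bar s$. In either case,

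$$\|g\|\le(1+4\theta)\varepsilon_0.$$

To approximate $g$ by calls of length $1$, write $\xi=y+a$ with $(y,a)\in B_0$, and define

$$S\xi=\xi-\frac2{1+\kappa}(y+\kappa a-\bar s)=\frac{\kappa-1}{\kappa+1}(y-a)+\frac{2\bar s}{1+\kappa}.$$

The mapping $S$ is nonexpansive and fixes $\bar s+(1-\kappa)g$. Apply (2.1) to $S$, starting at $\bar s$, with

$$Q=\Big\lceil\frac{2(1+\kappa)^2}{\theta\kappa}\Big\rceil$$

evaluations. By Lemma 2.2, the last answer $(y,a)$ satisfies

$$\|y+\kappa a-\bar s\|\le\frac{(1+\kappa)^2\|g\|}Q\le\theta\kappa\varepsilon_0.$$

Monotonicity gives $\kappa\|a-g\|^2\le\langle a-g,y+\kappa a-\bar s\rangle$. Hence $\|a\|\le(1+5\theta)\varepsilon_0$.

The method outputs $x=y+\lambda_0a$. Then $a\in A_0(x)$, and

$$\|x-\bar s\|\le\theta\kappa\varepsilon_0+\theta L\|a\|\le3\theta\ell_0. \tag{2.20}$$

In particular, $\|x\|\le1+\sqrt{1+\theta}+3\theta\ell_0\le3$.

*Step 5: the other residuals and the count.* Let $i\ge1$. Then $\lambda_i>0$, and $g=A_i(x)$ satisfies $(x-\lambda_ig,g)\in B_i$. Put $X=\|g\|/\varepsilon_i$. If $X\ge1$, then (2.19), (2.20) and $\ell_0\le\ell_i\le2r_i$ give

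$$\frac{X-1}X\,(X-1-\theta)\le24\theta.$$

For $X\ge1+10\sqrt\theta$, the left side would be at least $5\sqrt\theta\cdot9\sqrt\theta$. Hence $\|A_i(x)\|\le(1+10\sqrt\theta)\varepsilon_i$.

The sweeps make $Mp_i\le(1+4\theta)\Lambda_i+M$ calls to $B_i$, and $M=O(h^2\Lambda_i)$. Since $L=4\ell_0^2\Lambda_0$ and $1/L=4\varepsilon_0^2\Lambda_0$, Step 4 adds $Q=O(L+1/L)=O(h^2\Lambda_0)$ calls to $B_0$. Each total is therefore at most $(1+5\theta)\Lambda_i$. $\square$

Strong convergence, which was the aim in [1], can be obtained within the same bounds.

**Theorem 2.8.** *Fix $N,R,\omega,\lambda_i,\sigma_i$ as in Theorem 2.7. For all sufficiently small tolerances, there is a deterministic method that finds an $\varepsilon$-solution $x_\varepsilon$ of every instance, using at most $(1+\omega)\Lambda_i/\sigma_i$ calls to each $A_i$, of length at most $\sigma_i$. On every fixed instance, $x_\varepsilon$ converges strongly to the common zero $u^*$ of minimal norm as $\max_i\varepsilon_i\to0$.*

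*Proof.* We may assume that $\omega\le1$. The fixed points of

$$T=\frac1{N+1}\sum_i(I+\sigma_iB_i)^{-1}$$

are the common zeros, since a common zero exists and the norm is strictly convex. Perform $\lceil1/h\rceil$ steps of (2.1) for $T$, starting at $0$. By Proposition 2.1(iii), the resulting point $\tilde u_h$ tends strongly to $u^*$ as $h\to0$.

Let $\rho$ run through $\sqrt h,2\sqrt h,4\sqrt h,\dots$, as long as $\rho^2\le\omega/8$. For each $\rho$, run the method of Theorem 2.7 with the origin moved to $\tilde u_h$, with radius $\rho R$, and with $\omega/2$ in place of $\omega$. Its smallness condition holds because $h/\rho\le\sqrt h$. Its numbers of calls are fixed in advance, whether or not this ball contains a solution.

Each run supplies a point $x$ and an element of $A_i(x)$ for one index with least $r_i$. Evaluate the other operators once at $x$. If all tolerances are met and $\|x-\tilde u_h\|\le3\rho R$, output $x$. If no run is accepted, apply Theorem 2.7 to the original ball, again with $\omega/2$.

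Since $\sum\rho^2\le\omega/6$, the number of calls to $A_i$ is at most

$$\Big(1+\frac\omega2\Big)\Big(1+\frac\omega6\Big)\frac{\Lambda_i}{\sigma_i}+O(1/h)\le(1+\omega)\frac{\Lambda_i}{\sigma_i}$$

for small $h$. A run is accepted whenever $\rho R\ge\|\tilde u_h-u^*\|$. On a fixed instance and for small $h$, the procedure therefore stops with $\rho R\le\max\{\sqrt hR,\,2\|\tilde u_h-u^*\|\}$. This bound tends to zero, so $x_\varepsilon\to u^*$. $\square$

We now return to (1.2).

**Corollary 2.9.** *Consider all problems (1.2) with a solution of norm at most $R$. The task is to find $x\in K$ with*

$$\operatorname{dist}(0,A(x)+N_K(x))\le\varepsilon_0,\qquad\|A_i(x)\|\le\varepsilon_i\quad(1\le i\le N),$$

*using proximal steps for $A+N_K$ with parameters $c_n$, evaluations of the $A_i$ on $K$, and free projections onto $K$. If $\dim H=\infty$, then for every deterministic method the worst-case values of $\sum_nc_n$ and of the number $n_i$ of evaluations of $A_i$ satisfy*

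$$\sum_nc_n\ge\frac{R^2}{4\varepsilon_0\min_{i\ge1}\lambda_i\varepsilon_i},\qquad n_i+1\ge\frac{R^2}{4\lambda_i^2\varepsilon_i^2}. \tag{2.21}$$

*For fixed $N,R,\lambda_i$, fixed $c,\omega>0$ and sufficiently small tolerances, one method with $c_n=c$ attains all these bounds within the factor $1+\omega$. Its outputs converge strongly to the solution of minimal norm as the tolerances tend to zero.*

*Proof.* Take $A_0=A+N_K$ and $\lambda_0=0$, and extend $A_i$ to $H$ by

$$\tilde A_i=A_iP_K+\frac{I-P_K}{2\lambda_i}.$$

Since $I-2\lambda_i\tilde A_i=(I-2\lambda_iA_i)P_K$ is nonexpansive, $\tilde A_i$ is $\lambda_i$-inverse strongly monotone. Theorem 2.8 applies, and its output lies in $\operatorname{dom}A_0=K$.

The instances used in Remark 2.5 have the form (1.2). For $i=0$, we have $K=H$, and $A$ is Lipschitz continuous. For $i\ge1$, we have $j=0$, $K=\{u_0\}^\perp$ and $A=0$. In both cases $K$ is fixed in advance, so projections give no information. $\square$

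**Corollary 2.10.** *Let $\dim H=\infty$, and consider nonexpansive mappings $T_0,\dots,T_N:H\to H$ with a common fixed point of norm at most $R$. For fixed $N\ge1$ and $\max_i\varepsilon_i/R\to0$, the least worst-case number of evaluations of $T_i$ needed to find $x$ with $\|x-T_jx\|\le\varepsilon_j$ for all $j$ is*

$$(1+o(1))\,\frac{R^2}{\varepsilon_i(\varepsilon_i+\min_{j\ne i}\varepsilon_j)}.$$

*One deterministic method attains these numbers for all $i$. For $N=1$, the least total number is $(1+o(1))R^2/(\varepsilon_0\varepsilon_1)$. The lower bounds also hold for the budgets of randomized methods with any fixed positive probability of success.*

*Proof.* Apply Remark 2.5 and Theorem 2.7 with $A_i=I-T_i$ and $\lambda_i=\sigma_i=1/2$. For the total, use Theorem 2.4(ii) with $\pi_0=\pi_1=2$ and $t_*=1$. $\square$

*Remark 2.11.* Let $N=1$. Testing (1.3) against a solution $u^*$ with $\|u^*\|\le R$ gives $\|u_\alpha\|\le R$ and

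$$\alpha^\mu\lambda_1\|A_1(u_\alpha)\|^2\le\alpha\langle u_\alpha,u^*-u_\alpha\rangle\le\alpha R^2/4.$$

So $u_\alpha$ is an $\varepsilon$-solution for

$$\varepsilon_1=\frac{R\,\alpha^{(1-\mu)/2}}{2\sqrt{\lambda_1}},\qquad\varepsilon_0=\alpha^\mu\varepsilon_1+\alpha R.$$

For these tolerances, $\Lambda_0\sim\alpha^{-1}$ and $\Lambda_1=\alpha^{\mu-1}$ as $\alpha\to0$. These are the coefficients of $A$ and $A_1$ in (1.3) after division by $\alpha$. Thus the exponent $\mu$ of Kim and Buong selects, asymptotically, a point on the optimal curve $4\lambda_1\varepsilon_0\varepsilon_1=R^2/\sum_nc_n$.

*Remark 2.12.* The lower bounds for different operators come from different instances. For $N=1$, Theorem 2.4(i) has $W=\pi_0\Lambda_0+\pi_1\Lambda_1$, so the method of Theorem 2.7 is also asymptotically optimal among deterministic methods for every weighted total of the lengths. For $N\ge2$, we have determined the separate worst-case budgets, and we do not claim that their sum is the least possible total.
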